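\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\bP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\uu}{\mathsf u}
\newcommand{\eps}{\varepsilon}
\newcommand{\CD}{{}^C_0D_t^\alpha}
\DeclareMathOperator{\ran}{ran}

\title[Integer order states of fractional control systems]{The Number of Integer Order States\\ of a Nonlinear Fractional Order Control System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the control system $M\dot x+N\,\CD x=f_0(x)+\sum u_af_a(x)$, with $0<\alpha<1$, $N\ne0$, and bounded controls, trajectories and horizon. We determine the least number of states with which an ordinary system, possibly nonlinear and time-varying, reproduces all its trajectories within $\eps$. Equivalently, the ordinary system reproduces the optimal values of all free terminal time problems with normalized Lipschitz costs. This number is asymptotic to $(2\pi^2)^{-1}\log^2(1/\eps)\sum_w d_w/\sigma_w$, where $\sigma_w=w\alpha$ if $M=0$ and $\sigma_w=w+1-\alpha$ otherwise. The $d_w$ are the dimension increments of the flag spanned by the elementary differentials of $f_1,\dots,f_m$. The flag is assumed to have constant ranks and to fill the space at some step $r$. The formula is proved for $r\le2$, and for $r\ge3$ when $M=0$, $f_0=0$ and $(r-1)\alpha\le1$. For $r\ge2$ it gives strictly fewer states than any approximation of the fractional operator itself.
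\end{abstract}

\maketitle

\section{Introduction}

For $0<\alpha<1$, the Caputo derivative of a function $x$ is
\[
\CD x(t)=\frac1{\Gamma(1-\alpha)}\int_0^t(t-s)^{-\alpha}\dot x(s)\,ds .
\]
It depends on the whole past of $x$, so the methods of classical optimal control do not apply to it directly. Pooseh, Almeida and Torres \cite{PAT} studied free terminal time problems for
\begin{equation}\label{sys}
M\dot x(t)+N\,\CD x(t)=f(x(t),u(t)),\qquad x(0)=x_0,
\end{equation}
allowing $f$ to depend on $t$ as well. Using an expansion of Atanackovi\'c and Stankovi\'c \cite{AS}, they replaced the past of $x$ by finitely many moments $\int_0^ts^jx(s)\,ds$, and so obtained a classical problem with more states. Rational approximations \cite{TC} and diffusive representations \cite{Mon} serve the same purpose. We ask how many states such a conversion requires.

Much is known about approximating the fractional operator. For the kernel $t^{\alpha-1}$, Bayer and Breneis \cite{BB} obtain the $L^1$ error $O(e^{-2.38\sqrt{\alpha n}})$ with $n$ exponentials. Sharp root-exponential rates appear in the work of Widom on Hankel operators \cite{Wid} and of Stahl on rational approximation \cite{Sta}; see also \cite{HHT}. The best exponent for approximating $t^{-\alpha}$ on $[1,\infty)$ by $n$ exponentials is $\pi\sqrt{2\alpha n}$ \cite{SG}. In control theory there are root-exponential upper bounds for linear analytic systems \cite{Opm}, and upper bounds for widths of nonlinear reachable sets \cite{ZFB}. When $M=0$, the sharp results suggest a cost of $\log^2(1/\eps)/(2\pi^2\alpha)$ states for each coordinate of $x$.

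For a nonlinear system with fewer controls than coordinates, this count can be too large, while the same cost for each control is too small. Give a direction the weight $w$ if it first appears among the elementary differentials of order $w$ of the control fields. Under hypotheses (H1)--(H3) below, we prove that such a direction costs
\[
\frac{\log^2(1/\eps)}{2\pi^2\,w\alpha}\ \text{ states if }M=0,\qquad
\frac{\log^2(1/\eps)}{2\pi^2\,(w+1-\alpha)}\ \text{ states if }M\neq0,
\]
to leading order. The hypotheses ask for constant ranks, and allow weights above two only if $M=0$, there is no drift and $(w-1)\alpha\le1$. The lower bound holds for all nonlinear, time-varying ordinary models. The upper bound is attained by a model whose memory is compressed in a way that depends on the current state. The constant for weight one is what the linear theory predicts. The contribution of this paper is the law for higher weights, for which we know no earlier result.

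Several ideas are borrowed. Elementary differentials are due to Butcher \cite{But} and were used for Abel equations in \cite{Lub}. Weighted Taylor expansions come from sub-Riemannian geometry \cite{Bel}. There the weights are given by Lie brackets, and their sum is the Hausdorff dimension \cite{Mit}. Tapered nodes are standard in rational approximation \cite{HHT}, as is the squaring of errors by Galerkin projection in model reduction \cite{Ant}. For the lower bound we use the following theorem, as in \cite{DHM}.

\begin{theorem}[Borsuk--Ulam]\label{BU}
A continuous map from the unit sphere of a normed space of dimension greater than $n$ to $\R^n$ takes the same value at some pair of antipodal points.
\end{theorem}

Section~\ref{s2} states the main result. Section~\ref{s3} proves the lower bound for weights up to two, and Section~\ref{s4} extends it to higher weights. Section~\ref{s5} constructs the optimal models. Examples are given in Section~\ref{s6}.

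\section{The problem and the main result}\label{s2}

Let $\alpha\in(0,1)$, $M\in\R$, $N\ne0$, $\bar T>0$, and
\[
f(x,u)=f_0(x)+\sum_{a=1}^mu_af_a(x),
\]
where the $f_a$ are smooth vector fields on an open set $\Omega\subset\R^d$ containing $x_0$. Controls are measurable maps $u:[0,\bar T]\to U$, with $U$ a compact neighborhood of $0\in\R^m$. After division by $N$ we may take $N=1$. The trajectory $x^u$ of \eqref{sys} is the continuous solution of
\[
x=x_0+k*v,\qquad v=f(x,u),\qquad \hat k(s)=(Ms+s^\alpha)^{-1},
\]
where the hat denotes the Laplace transform and $k=0$ on $(-\infty,0)$.

\subsection{Classical models}
A \emph{classical model with $n$ states} is a system
\[
\dot Y=\mathcal F(t,Y,u),\qquad Y(0)=Y_0,\qquad \tilde x^u(t)=\mathcal H(t,Y(t))\in\R^d
\]
on an open subset of $\R^n$. Here $\mathcal F$ and $\mathcal H$ are continuous, $\mathcal F$ is locally Lipschitz in $Y$ uniformly in $(t,u)$, and the solution exists on $[0,\bar T]$ for every control. It then depends continuously on $u\in L^1$. The \emph{error} of the model is $\sup_u\|x^u-\tilde x^u\|_\infty$. Let $n(\eps)$ be the least number of states of a model with error at most $\eps$.

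The \emph{elementary differentials} of order one are $f_1,\dots,f_m$. If $X_1,\dots,X_j$ are elementary differentials of orders $w_1,\dots,w_j$ and $1\le a\le m$, then $D^jf_a[X_1,\dots,X_j]$ is one of order $1+w_1+\dots+w_j$. Let $\D_w(p)$ be the span of the values at $p$ of those of order at most $w$, and let $\D_0=0$. We assume:
\begin{itemize}
\item[(H1)] All trajectories exist on $[0,\bar T]$ and stay in one compact subset of $\Omega$.
\item[(H2)] Each $\D_w$ has constant dimension on $\Omega$, and $\D_r=\R^d$ for some $r$. The least such $r$ is called the \emph{step}.
\item[(H3)] Either $r\le2$, or else $M=0$, $f_0=0$ and $(r-1)\alpha\le1$.
\end{itemize}
Put
\[
d_w=\dim\D_w-\dim\D_{w-1},\qquad
\sigma_w=\begin{cases}w\alpha,&M=0,\\ w+1-\alpha,&M\ne0,\end{cases}\qquad
\Sigma=\sum_{w=1}^r\frac{d_w}{\sigma_w}.
\]

\begin{theorem}\label{main}
Assume \textup{(H1)--(H3)}. There is a constant $C$ such that, for all large $L$,
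\begin{equation}\label{law}
\frac{\Sigma}{2\pi^2}L^2-CL\log L\ \le\ n(e^{-L})\ \le\ \frac{\Sigma}{2\pi^2}L^2+CL^{3/2}\log L .
\end{equation}
\end{theorem}

This follows from Theorems~\ref{low2}, \ref{lowr} and \ref{up}. To interpret it in optimal control, consider the problems
\begin{equation}\label{cost}
\text{minimize}\quad\int_0^T\mathcal L(t,x,u)\,dt+\phi(T,x(T))\quad\text{over $u$ and }T\in[0,\bar T].
\end{equation}
Here $\mathcal L$ and $\phi$ are Borel, locally bounded, and Lipschitz in $x$ with $\bar T\operatorname{Lip}_x\mathcal L+\operatorname{Lip}_x\phi\le1$.

\begin{corollary}
A classical model reproduces the infimum of every problem \eqref{cost} within $\eps$ if and only if its error is at most $\eps$. Hence, under \textup{(H1)--(H3)}, the best accuracy that $n$ states can guarantee for all these optimal values is
\[
\exp\bigl(-(\pi+o(1))\sqrt{2n/\Sigma}\bigr).
\]
\end{corollary}

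\begin{proof}
For each $(u,T)$, the costs of $x^u$ and $\tilde x^u$ differ by at most the error. Conversely, fix $(u^*,T^*)$ and take $\mathcal L=j|u-u^*(t)|$ and $\phi=j|T-T^*|+|x-x^{u^*}(T^*)|$. The true infimum is $0$. By continuous dependence, the infimum for the model tends to $|\tilde x^{u^*}(T^*)-x^{u^*}(T^*)|$ as $j\to\infty$.
\end{proof}

\begin{remark}
An ordinary system that approximates the operator $v\mapsto k*v$ on all $v$ with values in the unit ball of $\R^d$ is a model for $f(x,u)=u$. That system has $r=1$ and $\Sigma=d/\sigma_1$. Thus, when $r\ge2$ in Theorem~\ref{main}, no method that first approximates the fractional operator to the required accuracy uses the least number of states.
\end{remark}

\subsection{Auxiliary estimates}
From now on $L$ is large, and $C,c$ are positive constants independent of $L$ and of the control. Let $\beta=\alpha$ if $M=0$ and $\beta=1$ otherwise. Put $\sigma=\sigma_1$ and $\tau_w=(w-1)\beta$, so that $\sigma_w=\sigma+\tau_w$.

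Cauchy's formula for $\hat k$ in the slit plane gives
\begin{equation}\label{rep}
\begin{gathered}
k(t)=c_*e^{s_*t}+k_+(t),\qquad k_+(t)=\int_0^\infty e^{-\lambda t}\omega(\lambda)\,d\lambda,\\
\omega(\lambda)=\frac{\lambda^\alpha\sin\pi\alpha}{\pi|\lambda^\alpha e^{i\pi\alpha}-M\lambda|^2}.
\end{gathered}
\end{equation}
If $M<0$, then $s_*>0$ is the only pole of $\hat k$ and $c_*$ is its residue. Otherwise $c_*=s_*=0$. The density $\omega$ is positive, integrable near $0$, and comparable to $\lambda^{-\sigma}$ for $\lambda\ge1$. In particular $k_+(t)\le Ct^{\beta-1}$.

If $M=0$, then $k(t)=t^{\alpha-1}/\Gamma(\alpha)$. If $M\ne0$, then $k(0+)=1/M$ and $|k'(t)|\le Ct^{-\alpha}$ on $(0,\bar T]$. With $\Delta(s,s')=k(s'-s)-k(s')$ we have
\begin{gather}
(k*v)(t-s)-(k*v)(t)=\int_0^t\Delta(s,s')v(t-s')\,ds',\label{inc}\\
\int_0^{\bar T}|\Delta(s,s')|\,s'^{\,\tau}ds'\le Cs^{\beta+\tau}.\label{hol}
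\end{gather}
Estimate \eqref{hol} holds for $\tau=0$. If $M=0$ it also holds for $0<\tau<1-\alpha$, and for $\tau=1-\alpha$ with an extra factor $\log(e\bar T/s)$. To see this, split the integral at $s'=2s$ and use the bound on $k'$ beyond that point.

Fix a compact neighborhood $\K\subset\Omega$ of the set in (H1). Let $\Pi_w(p)$ be the orthogonal projection onto $\D_w(p)\ominus\D_{w-1}(p)$, which is smooth in $p$. By multilinearity,
\begin{equation}\label{flag}
D^jf_a(p)[\D_{w_1}(p),\dots,\D_{w_j}(p)]\subset\D_{1+w_1+\dots+w_j}(p),\qquad 1\le a\le m .
\end{equation}
Define $f_a^1(p)=f_a(p)$ and, for $w\ge2$,
\[
f_a^w(p;z_1,\dots,z_{w-1})=\sum_{j\ge1}\frac1{j!}\sum_{i_1+\dots+i_j=w-1}\Pi_w(p)D^jf_a(p)[z_{i_1},\dots,z_{i_j}].
\]

\begin{lemma}\label{taylor}
Let $2\le w\le r$, $1\le a\le m$, $p,p+z\in\K$ and $z_i=\Pi_i(p)z$. Suppose that $|z_i|\le\rho^{\min(i,w-1)}$ for all $i$. Then $|\Pi_i(p)f_a(p+z)|\le C\rho^{w-1}$ for $i\ge w$, and
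\[
|\Pi_w(p)f_a(p+z)-f_a^w(p;z_1,\dots,z_{w-1})|\le C\Bigl(\rho^w+\sum_{i\ge w}|z_i|\Bigr).
\]
\end{lemma}

\begin{proof}
We may assume that $\rho$ is small. Expand $f_a$ to order $w-1$, with remainder $O(\rho^w)$. By \eqref{flag}, the terms with $i_1+\dots+i_j<w-1$ are annihilated by $\Pi_i(p)$ for $i\ge w$. Those with sum $w-1$ are $O(\rho^{w-1})$. A term with a larger sum is either linear in some $z_i$ with $i\ge w$, or is $O(\rho^w)$.
\end{proof}

For positive numbers $a_1,\dots,a_q$, put
\[
B(s)=\prod_{j=1}^q\frac{s-a_j}{s+a_j},\qquad B_j=\prod_{i\ne j}\frac{|a_j-a_i|}{a_j+a_i},\qquad G(y)=\log\coth\frac{|y|}2 .
\]
Note that $\int_\R G=\pi^2/2$. Part (a) of the next lemma is a known bound for all-pass systems (cf.\ \cite{GCP}).

\begin{lemma}\label{bl}
\textup{(a)} $B$ is the Laplace transform of a measure of total variation at most $2q+1$.

\textup{(b)} Let $0\le\varrho\le L$ have compact support, and let $q=\lfloor\int\varrho\rfloor$. Choose $y_j$ with $\int_{-\infty}^{y_j}\varrho=j$, and put $a_j=e^{y_j}$. Then
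\[
|B(e^y)|\le L^Ce^{-(G*\varrho)(y)},\qquad B_j\ge L^{-C}e^{-(G*\varrho)(y_j)} .
\]
\end{lemma}

\begin{proof}
(a) Let $b_j=\sqrt{2a_j}$, and let $S$ be lower triangular with $S+S^\top=-bb^\top$. Then $1-b^\top(s-S)^{-1}b=\det(s+S^\top)/\det(s-S)=B(s)$. We have $\int_0^\infty e^{St}bb^\top e^{S^\top t}dt=I$, and the same holds with $S$ and $S^\top$ exchanged. By Cauchy--Schwarz,
\[
\int_0^\infty|b^\top e^{St}b|\,dt=2\int_0^\infty|e^{S^\top t}b\cdot e^{St}b|\,dt\le2q .
\]

(b) The function $G_L=\min(G,G(1/L))$ has variation $O(\log L)$, and $(G-G_L)*\varrho=O(\log L)$. The counting function of the $y_j$ differs from the primitive of $\varrho$ by at most $1$. Integration by parts therefore gives $\sum_jG_L(y-y_j)=(G*\varrho)(y)+O(\log L)$. Each factor of $|B(e^y)|$ equals $e^{-G(y-y_j)}$. Both claims follow, because $G\ge G_L$ and the $y_j$ are at least $1/L$ apart.
\end{proof}

\section{Necessary number of states}\label{s3}

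Put $t_0=\bar T/2$. We bound from below the number of real parameters that a model must remember at time $t_0$.

\subsection{Test functions}
Let $s_0$ be a fixed negative power of $L$, to be chosen later. Let $s_-=e^{-2L/\beta}$ and $J=[\log(1/s_0),\log(1/s_-)]$. Exponents of $L$ written as $C$ may depend on the choice of that power. Exponents written as numbers do not. Given $\tau\ge0$ and $g\in L^1(0,\infty)$, define
\[
\psi(s)=\int_0^{t_0}k(s+t)g(t)\,dt,\qquad \Psi(y)=e^{-(1+\tau)y}\psi(e^{-y}),\qquad\|\Psi\|=\max_J|\Psi| .
\]

\begin{lemma}\label{test}
There is a linear space $\mathcal G_\tau\subset L^1(0,\infty)$ of finite dimension at least $L^2/(2\pi^2(\sigma+\tau))-CL\log L$ on which $\psi(s_0)=0$ and
\[
\|g\|_1\le L^Ce^L\|\Psi\|,\qquad \int_0^{s_0}|\psi|s^\tau ds\le CL\|\Psi\|,\qquad \|\Psi^{(j)}\|\le CL^{2j}\|\Psi\|\quad(j\le8).
\]
\end{lemma}

\begin{proof}
Let $\sigma'=\sigma+\tau$ and $\Lambda=L^2/s_0$. Apply Lemma~\ref{bl}(b) to $\varrho(y)=\pi^{-2}(L-\sigma'y)$ on $[\log\Lambda,L/\sigma']$, extended by zero. Then $q=L^2/(2\pi^2\sigma')+O(L\log L)$. Since $\varrho(y')\le\varrho(y_j)+C|y'-y_j|$, we have $(G*\varrho)(y_j)\le\frac12(L-\sigma'y_j)+C$. Therefore
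\begin{equation}\label{Bj}
B_j^2\ge L^{-C}e^{-L}a_j^{\sigma'} .
\end{equation}
Let $\mathcal G_\tau$ consist of the functions $g=\sum c_je^{-a_jt}$ with $\psi(s_0)=0$ and $\int_0^{t_0}e^{s_*t}g\,dt=0$. The second condition lets us replace $k$ by $k_+$ in the definition of $\psi$.

For $1\le\theta\le1+1/q$, interpolation at the points $\theta a_j$ gives
\begin{equation}\label{lag}
\hat g(s)=\sum_j\hat g(\theta a_j)\frac{F_j(s)}{F_j(\theta a_j)},\qquad F_j(s)=\frac1{s+a_j}\prod_{i\ne j}\frac{s-\theta a_i}{s+a_i}.
\end{equation}
Here $|F_j(\theta a_j)|\ge B_j/(3a_j)$. Write each factor of the product as $\frac{s-a_i}{s+a_i}-(\theta-1)\frac{a_i}{s+a_i}$ and expand. By Lemma~\ref{bl}(a), $F_j$ is the transform of a function of $L^1$ norm at most $(2q+1)\theta^q/a_j$. With \eqref{Bj} this yields
\[
\|g\|_1^2\le L^Ce^L\sum_ja_j^{-\sigma'}\hat g(\theta a_j)^2 .
\]
Averaging over $\theta$, and using $a_j\ge\Lambda$, we obtain
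\begin{equation}\label{coer}
L^{-C}e^{-L}\|g\|_1^2\le\int_0^\infty\frac{\hat g(\lambda)^2\omega(\lambda)}{(\lambda+\Lambda)^{1+\tau}}\,d\lambda=\int_0^\infty\!\!\int_0^\infty k_+(s+t)g(t)\varphi(s)\,dt\,ds,
\end{equation}
where $\varphi=g*(s^\tau e^{-\Lambda s})/\Gamma(1+\tau)$. Note that $|\varphi(s)|\le Cs^\tau\|g\|_1$.

The residue of $B$ at $-a_j$ has modulus $2a_j/B_j$. Taking residues in \eqref{lag} with $\theta=1$ thus gives $|c_j|\le e^{CL}\|g\|_1$. Hence $|g(t)|+|\varphi(t)|\le e^{CL-\Lambda t/2}\|g\|_1$. So the region where $s>s_0$ or $t>t_0$ contributes at most $e^{-L^2/4}\|g\|_1^2$ to \eqref{coer}. Also $\int_0^{s_-}|\psi|\le Ce^{-2L}\|g\|_1$. It follows that
\[
L^{-C}e^{-L}\|g\|_1\le C\int_0^{s_0}|\psi|s^\tau ds\le CL\|\Psi\|+Ce^{-2L}\|g\|_1,
\]
which proves the first two estimates.

Finally, $\Psi$ is analytic for $\operatorname{Re}y>0$, $|\operatorname{Im}y|<1$, and is bounded there by $C\|g\|_1\le e^{2L}\|\Psi\|$. On each unit subinterval of $J$, its Chebyshev expansion of degree $CL$ therefore approximates it within $\|\Psi\|$ in $C^8$. Markov's inequality gives the third estimate.
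\end{proof}

Let $\bar x$ be the trajectory of the zero control and let $p_0=\bar x(t_0)$. Consider tuples $g=(g_1,\dots,g_r)$ with $g_w\in\mathcal G_{\tau_w}\otimes\ran\Pi_w(p_0)$, and the associated vector functions $\psi_w,\Psi_w$. These tuples form a space of dimension
\[
n_L\ge\Sigma L^2/(2\pi^2)-CL\log L .
\]
Let $\mathbb S$ be its unit sphere for the norm $\max_w\|\Psi_w\|$.

We use controls that vanish outside $[t_0-s_0,t_0]$. For such a control, write
\[
\uu(s)=u(t_0-s),\qquad p=x(t_0),\qquad \nu_w(s)=\Pi_w(p)\bigl(v(t_0-s)-f_0(p)\bigr).
\]
Given a family $(u_g)_{g\in\mathbb S}$ of them, mark by $\pm$ the objects belonging to $u_{\pm g}$, and put
\[
S_w(g)=\int_0^{s_0}\psi_w\cdot(\nu_w^+-\nu_w^-)\,ds .
\]

\begin{lemma}\label{red}
If $g\mapsto u_g\in L^1$ is continuous and $\max_w|S_w|\ge L^{-C}$ on $\mathbb S$, for all large $L$, then the lower bound in \eqref{law} holds.
\end{lemma}

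\begin{proof}
Take a model with fewer than $n_L$ states and error $\eps$. By Theorem~\ref{BU}, for some $g$ the controls $u_{\pm g}$ give the same $Y(t_0)$. Both controls vanish afterwards, so $|x^+-x^-|\le2\eps$ on $[t_0,\bar T]$. Subtracting the two integral equations, and using that $f_0$ is Lipschitz on $\K$, we get
\[
\Bigl|\int_0^{s_0}k(t+s)(v^+-v^-)(t_0-s)\,ds\Bigr|\le C\eps,\qquad0\le t\le t_0 .
\]
Since $|p^+-p^-|\le2\eps$, we also have $\nu_w^+-\nu_w^-=\Pi_w(p^+)(v^+-v^-)(t_0-\cdot)+O(\eps)$. Thus $|S_w|\le C\eps\|g_w\|_1\le L^Ce^L\eps$, and so $\eps\ge L^{-C}e^{-L}$. Replacing $L$ by $L-C'\log L$, with $C'$ large, completes the proof.
\end{proof}

The controls are built from short pulses. Let $y_j$ now denote the points of a grid of mesh $L^{-5}$ that lie in $J$ at distance at least $L^{-5}$ from its ends. There are $O(L^6)$ of them, indexed by $j\ge1$. For a power $\kappa\le L^{-6}$ of $L$, put
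\[
s_j=e^{-y_j},\qquad \ell_j=\kappa s_j,\qquad I_j=[s_j,s_j+\ell_j].
\]
The interval $I_j$ will carry a profile $\gamma_j$. The profiles run cyclically through a finite list that does not depend on $L$.

\subsection{Systems of step at most two}
Assume $r\le2$. Let $c_0=\min(\alpha,(1-\alpha)/2)$ and $\kappa=L^{-70}$, and define $s_0$ by $s_0^{c_0}=\kappa^8$. If $r=1$, the pulses and all objects of weight two are omitted below.

\emph{Expansion of the velocity.} There is a vector $b$, equal to $0$ if $M=0$, with
\[
\bar x(t_0-s)=p_0+sb+O(s^{\beta+c_0}).
\]
Indeed, $\bar v=f_0(\bar x)$ is $\beta$-H\"older. For $M=0$, subtract $\bar v(t_0)$ in \eqref{inc}, and use \eqref{hol} with $\tau=c_0$ together with $\int_0^{t_0}\Delta\,ds'=O(s)$. For $M\ne0$, the derivative $\dot{\bar x}=k\bar v(0)+k*\dot{\bar v}$ is Lipschitz near $t_0$.

Let $k_0=k$ if $M=0$, and $k_0=M^{-1}1_{(0,\infty)}$ otherwise. Let $\Delta_0$ be the corresponding difference kernel. For $s\le s_0$ we have $\int_0^{s_0}|\Delta-\Delta_0|\,ds'\le C\kappa^8s^\beta$. Put
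\[
F=(f_1,\dots,f_m)(p_0),\qquad Z_\uu(s)=\int_0^{s_0}\Delta_0(s,s')\uu(s')\,ds',
\]
so that $|Z_\uu(s)|\le Cs^\beta\|\uu\|_\infty$. On $[t_0-s_0,t_0]$ we have $x=p_0+O(s_0^\beta)$, and hence $v-\bar v=Fu+O(\kappa^8)$. Before that interval $v=\bar v$. By \eqref{inc},
\[
x(t_0-s)-p=sb+FZ_\uu(s)+O(\kappa^8s^\beta).
\]
Since $\nu_2=\Pi_2(p)(f(x,u)-f(p,u))$, it follows that
\begin{equation}\label{exp}
\begin{aligned}
\nu_1&=F\uu+O(\kappa^8),\\
\nu_2&=sb_0+sQ_1\uu+Q_0Z_\uu+Q(Z_\uu,\uu)+O(\kappa^8s^\beta).
\end{aligned}
\end{equation}
Here $b_0,Q_0,Q_1$ are constant, $b_0$ and $Q_1$ vanish if $M=0$, and
\[
Q(z,u)=\sum_au_a\Pi_2(p_0)Df_a(p_0)Fz .
\]
The values of $Q$ span $\ran\Pi_2(p_0)$.

\emph{The controls.} Take profiles in $C_c^\infty((0,1);\R^m)$, and let
\[
\uu_j(s)=\gamma_j^{(8)}\bigl((s-s_j)/\ell_j\bigr),\qquad Z_j=Z_{\uu_j},\qquad q_j=\int\psi_2\cdot Q(Z_j,\uu_j)\,ds .
\]
The number $q_j$ is linear in $g$ and is $O(\kappa)$ on $\mathbb S$. Define $u_g$ by
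\[
\uu(s)=\sum_j(1+q_j)\uu_j(s)+\kappa^7F^\top\Psi_1(\log(1/s))\,1_{[s_-,s_0]}(s).
\]
It takes values in $U$ once the profiles are multiplied by a small constant.

We claim that each of the integrals
\begin{equation}\label{small}
\int\psi_1\cdot F\uu_j,\quad\int\psi_2\cdot sQ_1\uu_j,\quad\int\psi_2\cdot Q(Z_j,\uu_{i})\ \ (i\ne j),\quad\int_0^{s_0}\psi_2\cdot Q_0Z_j
\end{equation}
is $O(L^{50}\kappa^8)$. For the first two, integrate by parts eight times and use Lemma~\ref{test}.

If $|s-s_j|\ge L^{-5}s_j/4$ and $s'\in I_j$, then $|\partial_{s'}^8\Delta_0(s,s')|\le CL^{45}s_j^{-9}s^\beta$. Hence $|Z_j(s)|\le CL^{45}\kappa^9s^\beta$ for such $s$. This settles the third integral. It also lets us insert in the fourth a smooth cutoff $\chi$, equal to $1$ for $|s-s_j|\le L^{-5}s_j/4$ and to $0$ beyond twice that distance. Now
\[
Z_j=\ell_j^8W^{(8)}+O(\kappa^9s_j^\beta),\qquad W(s)=\int k_0(s'-s)\gamma_j\Bigl(\frac{s'-s_j}{\ell_j}\Bigr)ds'=O(s_j^\beta),
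\]
and $|(\chi\psi_2)^{(8)}|\le CL^{40}s_j^{-9-\beta}$. Eight integrations by parts prove the claim.

By \eqref{exp}, \eqref{small} and Lemma~\ref{test},
\begin{equation}\label{S12}
S_1=2\kappa^7\int_J|F^\top\Psi_1|^2dy+O(L^{62}\kappa^8),\qquad S_2=4\sum_jq_j^2+O(L\kappa^7).
\end{equation}
Suppose $\|\Psi_1\|=1$. The map $F^\top$ is injective on $\D_1(p_0)$ and $|\Psi_1'|\le CL^2$, so the integral is at least $cL^{-2}$. Thus $S_1\ge cL^{-2}\kappa^7$.

Otherwise $\|\Psi_2\|=1$. We choose the profiles so that in this case
\begin{equation}\label{qj}
\max_j|q_j|\ge c\kappa^3 ,
\end{equation}
which gives $S_2\ge c\kappa^6$.

\emph{Profiles for $M=0$.} Rescaling $I_j$ gives $q_j=\kappa^{1+\alpha}\bigl(\Psi_2(y_j)\cdot\Phi(\gamma_j)+o(1)\bigr)$, where
\[
\Phi(\gamma)=\iint k(t'-t)\,Q\bigl(\gamma^{(8)}(t'),\gamma^{(8)}(t)\bigr)\,dt'dt .
\]
Suppose a vector $\xi$ is orthogonal to all $\Phi(\gamma)$. Polarize with two profiles supported in disjoint intervals, and integrate by parts. Since $k^{(16)}$ does not vanish on $(0,1)$, we get $\xi\cdot Q=0$. So finitely many $\Phi(\gamma)$ span $\ran\Pi_2(p_0)$, and we take these profiles. Over one cycle of the list, $\Psi_2(y_j)$ changes by $O(L^{-3})$. A cycle next to a maximum point of $|\Psi_2|$ yields \eqref{qj}.

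\emph{Profiles for $M\ne0$.} Consider the bilinear form $H(s)=\psi_2(s)\cdot Q$ on $\R^m$. It satisfies $\max s^2|H|\ge c$, where maxima are over $[s_-,s_0]$. With $\varphi=\gamma_j^{(7)}$,
\[
q_j=-M^{-1}\ell_j^2\int_0^1H(s_j+\ell_jt)\bigl(\varphi(t),\varphi'(t)\bigr)\,dt .
\]
Let $\varphi_0\neq0$ be the seventh derivative of a scalar test function, and let $e_a$ be the standard basis of $\R^m$. Use the profiles with $\varphi=\varphi_0'e_a+\varphi_0e_b$ and those with $\varphi=\varphi_0(e_a+e_b)$, for all $a,b$. Up to nonzero constant factors, they give respectively
\[
q_j=\kappa^2\bigl(s_j^2(H_{ab}-H_{ba})(s_j)+o(1)\bigr),\qquad
q_j=\kappa^3\bigl(s_j^3H'(s_j)(e_a+e_b,e_a+e_b)+o(1)\bigr).
\]
Since $H(s_0)=0$, the symmetric part satisfies $\max s^2|H_{\rm sym}|\le\frac12\max s^3|H_{\rm sym}'|$. Hence one of $s^2|H-H^\top|$ and $s^3|H'_{\rm sym}|$ has maximum at least $c$. Both $s^2H$ and $s^3H'$ change by $O(L^{-1})$ over a cycle, so \eqref{qj} follows.

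Lemma~\ref{red} now gives the following result.

\begin{theorem}\label{low2}
Under \textup{(H1)} and \textup{(H2)} with $r\le2$, the lower bound in \eqref{law} holds.
\end{theorem}

\section{A generalization to higher steps}\label{s4}

Let $M=0$, $f_0=0$ and $(r-1)\alpha\le1$. Then $p_0=x_0$, and we take $s_0=L^{-1}$. The response to a single pulse is described by a triangular system. For bounded measurable $\gamma:[0,1]\to\R^m$, define recursively
\[
\begin{gathered}
\bar\nu_w=\sum_a\gamma_a\,f_a^w(x_0;\bar z_1,\dots,\bar z_{w-1}),\qquad
\bar z_w(t)=\int_t^1k(t'-t)\bar\nu_w(t')\,dt',\\
\Phi_w(\gamma)=\int_0^1\bar\nu_w\,dt .
\end{gathered}
\]
The map $\Phi_w$ is homogeneous of degree $w$.

\begin{lemma}\label{span}
The values of $\Phi_w$ span $\ran\Pi_w(x_0)$.
\end{lemma}

\begin{proof}
Expand the recursion and order the integration variables. Then $\Phi_w(\gamma)$ is the integral over $0<t_1<\dots<t_w<1$ of
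\[
\sum_{a_1,\dots,a_w}\ \prod_{i=1}^w\gamma_{a_i}(t_i)\ \sum_\pi c_\pi\prod_{i=2}^w(t_i-t_{\pi(i)})^{\alpha-1}\ \Pi_w(x_0)X_{\pi,a}(x_0).
\]
Here $\pi$ runs over the maps with $1\le\pi(i)<i$, and $c_\pi>0$. The field $X_{\pi,a}$ is the elementary differential of the tree in which vertex $i$ carries $f_{a_i}$ and has parent $\pi(i)$. The inner projections have been dropped, as \eqref{flag} permits. Every elementary differential of order $w$ occurs.

Let $\xi\in\ran\Pi_w(x_0)$ be orthogonal to all values of $\Phi_w$. By polarization, the inner sum is orthogonal to $\xi$ for all labels and all $t_1<\dots<t_w$. The functions $t_w\mapsto(t_w-t_i)^{\alpha-1}$, $i<w$, are linearly independent, because their analytic continuations have different singular points. By induction on $w$, the products indexed by $\pi$ are linearly independent. So $\xi$ is orthogonal to every $X_{\pi,a}(x_0)$, and $\xi=0$.
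\end{proof}

By homogeneity, there is a finite list of profiles, as small as we wish, for which the vectors $\sum_ww\Phi_w(\gamma)$ span $\R^d$. Put
\[
q_j=\sum_ww\,\Psi_w(y_j)\cdot\Phi_w(\gamma_j),\qquad
\uu(s)=(1+L^{-7}q_j)\,\gamma_j\bigl((s-s_j)/\ell_j\bigr)\quad\text{on }I_j,
\]
and $\uu=0$ elsewhere. On $\mathbb S$ we have $c\le\max_j|q_j|\le C$, again by looking at one cycle of the list. Choose the power $\kappa$ so that
\[
\iota:=L^{11}\kappa^{1-\alpha}+\kappa^\alpha\le L^{-14}.
\]

We show that different pulses hardly interact. Let $z_i(s)=\Pi_i(p)(x(t_0-s)-p)$, and note that $\nu_i=0$ off the pulses. Consider the statement
\begin{equation}\tag{$A_l$}
|\nu_i|\le C\ell_j^{(l-1)\alpha}\quad\text{on }I_j,\text{ for all $j$ and all }i\ge l .
\end{equation}
It is clear for $l=1$. Suppose it holds for some $l\le r-1$. For $s\in I_j$ and $s'\in I_{j'}$ with $j'\ne j$, we have $|\Delta(s,s')|\le CL^5s_{j'}^{\alpha-1}\min(1,s_j/s_{j'})$. By \eqref{inc}, for $i\ge l$ the pulse $j'$ contributes to $z_i(s)$ at most
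\[
CL^5\kappa^{1-\alpha}\ell_{j'}^{\,l\alpha}\min(1,s_j/s_{j'})\le CL^5\kappa^{1-\alpha}\ell_j^{\,l\alpha}.
\]
The last inequality uses $l\alpha\le1$. The term $-k(s')$ on $I_j$ itself obeys the same bound. Summing over the $O(L^6)$ pulses, we obtain
\begin{equation}\label{own}
z_i(s)=\int_{I_j}k(s'-s)\nu_i(s')\,ds'+O(\iota\ell_j^{\,l\alpha}),\qquad s\in I_j,\ i\ge l .
\end{equation}
In particular $|z_i|\le C\ell_j^{\,l\alpha}$ for $i\ge l$. By Lemma~\ref{taylor}, the statements $(A_1),\dots,(A_l)$ imply $(A_{l+1})$. So $(A_l)$ holds for all $l\le r$.

For $2\le w\le i$, use \eqref{own} with $l=w-1$ and estimate the integral by $(A_w)$. This gives $|z_i|\le C\iota\ell_j^{(w-1)\alpha}$ on $I_j$. The second part of Lemma~\ref{taylor} then shows that
\[
\nu_w=\sum_a\uu_af_a^w(p;z_1,\dots,z_{w-1})+O(\iota\ell_j^{(w-1)\alpha})\quad\text{on }I_j,
\]
where $\uu_a$ are the components of $\uu$. For $w=1$ this is immediate. Also $|p-x_0|\le CL^6\kappa\le C\iota$. Induction on $w$, using \eqref{own} with $i=l=w$, now gives
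\[
\begin{aligned}
\nu_w(s_j+\ell_jt)&=\ell_j^{(w-1)\alpha}\bigl(\bar\nu_w(t)+O(\iota)\bigr)&&(w\le r),\\
z_w(s_j+\ell_jt)&=\ell_j^{w\alpha}\bigl(\bar z_w(t)+O(\iota)\bigr)&&(w<r).
\end{aligned}
\]
The barred functions belong to the profile $(1+L^{-7}q_j)\gamma_j$. Consequently
\[
\int_{I_j}\psi_w\cdot\nu_w^\pm\,ds=\kappa^{1+\tau_w}\Bigl((1\pm L^{-7}q_j)^w\,\Psi_w(y_j)\cdot\Phi_w(\gamma_j)+O(\iota)\Bigr).
\]
Subtracting and summing, we arrive at
\[
\sum_w\kappa^{-1-\tau_w}S_w=2L^{-7}\sum_jq_j^2+O(L^{-8})\ge cL^{-7}.
\]
Lemma~\ref{red} applies and gives the next theorem.

\begin{theorem}\label{lowr}
Under \textup{(H1)} and \textup{(H2)}, with $M=0$, $f_0=0$ and $(r-1)\alpha\le1$, the lower bound in \eqref{law} holds.
\end{theorem}

\section{Sufficient number of states}\label{s5}

\begin{theorem}\label{up}
Under \textup{(H1)--(H3)}, the upper bound in \eqref{law} holds.
\end{theorem}

The proof occupies this section. Put $K=e^{\sqrt L}$ and $\eta=e^{-(1-1/(2r))L}$, and write $a\lesssim b$ for $a\le K^Cb$. It suffices to reach an error $\lesssim e^{-L}$, since replacing $L$ by $L+C\sqrt L$ costs only $O(L^{3/2})$ states.

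\subsection{Approximate trajectories}
The recent past of the velocity varies little in directions of high weight. Those directions can therefore be stored less accurately.

\begin{lemma}\label{reg}
Let $\tilde x:[0,t]\to\K$ be continuous, let $v=f(\tilde x,u)$, and suppose that $|\tilde x-x_0-k*v|\le\eta$ on $[0,t]$. Then $|\tilde x(t-s)-\tilde x(t)|\le C(s^\beta+\eta)$, and
\[
\bigl|\Pi_i(\tilde x(t))\bigl(v(t-s)-f_0(\tilde x(t))\bigr)\bigr|\le L^C(s^{\tau_w}+\eta)\qquad\text{for }i\ge w .
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{inc} and \eqref{hol}. It implies the second for $w\le2$. Let $w\ge3$, so that $M=0$ and $f_0=0$, and assume the second claim for all smaller values of $w$. By \eqref{inc} and \eqref{hol},
\[
|\Pi_i(\tilde x(t))(\tilde x(t-s)-\tilde x(t))|\le L^C(s^{\min(i,w-1)\alpha}+\eta)\qquad\text{for all }i .
\]
The possible logarithm is absorbed because $s\log(e\bar T/s)\le CL(s+\eta)$. Apply Lemma~\ref{taylor} with $\rho=L^C(s^\alpha+\eta^{1/(w-1)})$.
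\end{proof}

\subsection{Spaces for the memory}
Write $k_+(t)=\int_1^\infty e^{(1-\lambda)t}d\mu(\lambda)$ with $d\mu=\omega(\lambda-1)d\lambda$. We keep the \emph{blocks} $[R,KR]$ with $R=1,K,K^2,\dots$ and $R\le e^{L/\sigma}$. The discarded part of the kernel has norm $O(e^{-L})$ in $L^1(0,\bar T)$.

Fix a block. Let $\mathsf H=L^2([R,KR],\mu)$, let $A$ be multiplication by $\lambda$, and let $\one$ be the constant function. Then $R\le A\le KR$ and $\|\one\|^2\lesssim R^{1-\sigma}$. Apply Lemma~\ref{bl}(b) with $\varrho=\sqrt L$ on $[\log(R/L),\log(KRL)]$. We get a product $B$ of degree $q$ such that
\begin{equation}\label{delta}
q\le L+2\sqrt L\log L,\qquad |B|\le\delta:=L^Ce^{-\pi^2\sqrt L/2}\quad\text{on the block}.
\end{equation}
For $l\ge0$, let $V_l\subset\mathsf H$ consist of the polynomials of degree at most $(q+1)l$ divided by $\prod_j(\lambda+a_j)^l$. These spaces increase with $l$, and
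\[
\one\in V_0,\qquad\lambda\in V_1,\qquad V_lV_j\subset V_{l+j}.
\]
Let $P_l$ be the orthogonal projection onto $V_l$, and let $A_l=P_lA|_{V_l}$. We also put $P_\infty=1$ and $A_\infty=A$. On $\mathsf H$ and on $\mathsf H\otimes\R^d$ define
\[
[h]=\sup_{0\le l<\infty}\delta^l\|P_lh\| .
\]
Then $[P_lh]\le[h]$, and $[h]\le\delta^l\|h\|$ whenever $P_lh=0$. Since $P_lA=P_lAP_{l+1}$, we also have $[Ah]\lesssim R[h]$.

\begin{lemma}\label{decay}
\textup{(a)} If $\varphi\in V_l$ and $l+j\le n\le\infty$, then
\[
\int_0^\infty\|(1-P_{l+j})e^{-A_nt}\varphi\|\,dt\le(2qj+1)\,\delta^jR^{-1}\|\varphi\| .
\]
\textup{(b)} If $n\le L$ and $\dot e=(1-A_n)e+P_nh$ with $e(0)=0$, then $\sup[e]\lesssim R^{-1}\sup[h]$ on any interval $[0,t]\subset[0,\bar T]$.
\end{lemma}

\begin{proof}
(a) Since $B(s)B(-s)=1$, the function $\pi_s(\lambda)=(1-B(s)^jB(\lambda)^j)/(s+\lambda)$ belongs to $V_j$ for $s>0$. We have $(s+A_n)\pi_s\varphi=\varphi-B(s)^jP_n(B^j\varphi)$, and so
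\[
(1-P_{l+j})(s+A_n)^{-1}\varphi=B(s)^j(1-P_{l+j})(s+A_n)^{-1}P_n(B^j\varphi).
\]
Invert the Laplace transform, and use Lemma~\ref{bl}(a), \eqref{delta} and $A_n\ge R$.

(b) Let $\varphi\in V_l$ be a unit vector, $l\le n$, and let $\chi=e^{-A_ns}\varphi$. Then
\[
|\langle\chi,h\rangle|\le\|\chi\|\,\|P_lh\|+\sum_{j=0}^{n-l-1}\|(1-P_{l+j})\chi\|\,\|P_{l+j+1}h\| .
\]
Duhamel's formula and (a) give $|\langle\varphi,e\rangle|\lesssim\delta^{-l}R^{-1}\sup[h]$.
\end{proof}

\subsection{The model}
Let $C_1$ be a constant, fixed in \eqref{stab} below, and let $\Lambda=K^{(C_1+1)/\beta}$. In each block, let $l_w$ be the least nonnegative integer with
\begin{equation}\label{lev}
\delta^{2l_w}\le e^{-L}R^{\sigma_w}.
\end{equation}
Call a block \emph{slow} if $R<K^{C_1+1}\Lambda$. There are $O(1)$ slow blocks. In them we raise every $l_w$ to $l_1$, and in all block formulas below we replace the matrix $W$ by $I$.

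The states are $p,Y_*\in\R^d$, a $d\times d$ matrix $W$, and, for each block, a vector
\[
Y\in\ran\bP_0,\qquad\bP_0=\sum_wP_{l_w}\otimes\Pi_w(x_0).
\]
Initially $p=x_0$, $W=I$, and the other states vanish. The output is
\[
\tilde x=x_0+c_*Y_*+\sum_{\rm blocks}W\int Y\,d\mu .
\]
With $v=f(\tilde x,u)$, the first equations are
\[
\dot Y_*=s_*Y_*+v,\qquad\dot p=\Lambda(\tilde x-p),\qquad
\dot W=XW,\quad X=\sum_w\Bigl(\frac d{dt}\Pi_w(p)\Bigr)\Pi_w(p).
\]
The last one is Kato's transport equation \cite{Kat}. The matrix $X$ is skew-symmetric and $\frac d{dt}\Pi_w(p)=X\Pi_w(p)-\Pi_w(p)X$. So $W$ is orthogonal and $W^\top\Pi_w(p)W=\Pi_w(x_0)$.

In each block put $\Theta=\dot W^\top W$ and
\[
\bP=\sum_wP_{l_w}\otimes W^\top\Pi_w(\tilde x)W,\qquad
\xi^0=\int_0^te^{(1-A)s}\one\,ds\otimes W^\top f_0(\tilde x(t)).
\]
All three are explicit functions of $t$ and the states. The remaining equations are
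\begin{align}
\hat Y&=Y+(\bP-\bP_0)\hat Y+(1-\bP)\xi^0,\label{clos}\\
\dot Y&=\bP_0\bigl((1-A+\Theta)\hat Y+\one\otimes W^\top v\bigr).\label{dyn}
\end{align}
The state space is the open set on which $p,\tilde x\in\Omega$ and $\|\bP-\bP_0\|<1$ in every block. On it, \eqref{clos} determines $\hat Y$ as a smooth function of $t$ and the states, so $\hat Y$ is not an additional state.

Equation \eqref{clos} can be written $(1-\bP)(\hat Y-\xi^0)=Y-\bP_0\hat Y$. Along solutions $\bP$ is a projection and $\ker\bP\cap\ran\bP_0=0$. Hence
\begin{equation}\label{two}
\bP_0\hat Y=Y,\qquad(1-\bP)\hat Y=(1-\bP)\xi^0 .
\end{equation}

We count the states. In a block that is not slow, \eqref{delta} and \eqref{lev} give
\[
\dim V_{l_w}=(q+1)l_w+1\le\pi^{-2}\sqrt L\,(L-\sigma_w\log R)_++CL\log L .
\]
The $O(\sqrt L)$ values of $\log R$ have spacing $\sqrt L$, and the slow blocks use $O(L^{3/2})$ states. The total is therefore at most
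\[
\sum_w\frac{d_w}{\pi^2}\int_0^\infty(L-\sigma_wy)_+\,dy+CL^{3/2}\log L=\frac{\Sigma}{2\pi^2}L^2+CL^{3/2}\log L .
\]

\subsection{The error}
Fix a control. We work on an initial time interval on which the solution exists and
\begin{equation}\label{boot}
\tilde x\in\K,\qquad|\tilde x-x_0-k*v|\le\eta .
\end{equation}
The point $p$ is an exponential average of the past of $\tilde x$. By Lemma~\ref{reg}, $|\tilde x-p|\le C(\Lambda^{-\beta}+\eta)\le CK^{-C_1-1}$. Thus $\bP-\bP_0$ has norm at most $CK^{-C_1-1}$ for both $\|\cdot\|$ and $[\cdot]$. Moreover $R^{-1}|\Theta|\le CK^{-C_1-1}$, because $\Theta=0$ in slow blocks and $|\Theta|\le C\Lambda$ in the others.

The exact memory of a block, in the moving frame, is
\[
\xi(t)=\int_0^te^{(1-A)s}\one\otimes W(t)^\top v(t-s)\,ds .
\]
It satisfies $\dot\xi=(1-A+\Theta)\xi+\one\otimes W^\top v$. Put
\[
E=\xi-\hat Y,\qquad e=\bP_0E,\qquad e^\perp=E-e,\qquad\zeta=(1-\bP)(\xi-\xi^0).
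\]
By \eqref{dyn} and \eqref{two},
\[
\dot e=\bP_0(1-A)e+\bP_0(\Theta E-Ae^\perp),\qquad e(0)=0,\qquad e^\perp=\zeta+(\bP-\bP_0)E .
\]
Apply Lemma~\ref{decay}(b) to each component $\Pi_w(x_0)e$. We obtain
\begin{equation}\label{stab}
\sup[E]\le K^{C_1}\sup\bigl([e^\perp]+R^{-1}|\Theta|\,[E]\bigr).
\end{equation}
The exponent comes only from that lemma and from $[Ah]\lesssim R[h]$. It does not depend on $\Lambda$ or on which blocks are slow, and it defines $C_1$. After substituting for $e^\perp$, the terms with $[E]$ on the right have coefficient $O(1/K)$. Hence $\sup[E]\lesssim\sup[\zeta]$.

Now $\zeta=\sum_w\zeta_w$, where
\[
\zeta_w(t)=\int_0^te^s(1-P_{l_w})e^{-As}\one\otimes W(t)^\top\Pi_w(\tilde x(t))\bigl(v(t-s)-f_0(\tilde x(t))\bigr)\,ds .
\]
For $s\le L^2/R$ use Lemmas~\ref{reg} and \ref{decay}(a). For larger $s$ use $A\ge R$. Since $P_{l_w}\zeta_w=0$, passing from $\|\cdot\|$ to $[\cdot]$ gains a second factor $\delta^{l_w}$:
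\[
[\zeta_w]\lesssim R^{-1}\|\one\|\bigl(\delta^{2l_w}(R^{-\tau_w}+\eta)+e^{-L^2}\bigr).
\]
As $\one\otimes\R^d\subset\ran\bP_0$, the block contributes to $\tilde x-x_0-k*v$ at most
\[
\Bigl|\int E\,d\mu\Bigr|\le\|\one\|\,[E]\lesssim\sum_w\delta^{2l_w}\bigl(R^{-\sigma_w}+R^{-\sigma}\eta\bigr)+e^{-L^2}.
\]
By \eqref{lev}, $\delta^{2l_w}R^{-\sigma_w}\le e^{-L}$. Since $\delta\le1$ and $1/r\le\sigma/\sigma_w\le1$, we also have
\[
\delta^{2l_w}R^{-\sigma}\eta\le(e^{-L}R^{\sigma_w})^{\sigma/\sigma_w}R^{-\sigma}\eta\le e^{-L/r}\eta\le e^{-L}.
\]
Summing over the blocks and adding the discarded part gives $|\tilde x-x_0-k*v|\lesssim e^{-L}$. Gronwall's inequality for weakly singular kernels then yields $|\tilde x-x^u|\lesssim e^{-L}$.

For large $L$, it follows that $\tilde x$ stays away from $\partial\K$ and that the second quantity in \eqref{boot} is at most $\eta/2$. The states remain in a compact subset of the state space: $p$ is close to $\tilde x$, the matrix $W$ is orthogonal, and $Y,Y_*$ solve linear equations with bounded coefficients. By continuation, the solution exists and these estimates hold on all of $[0,\bar T]$. This proves Theorem~\ref{up}, and with it Theorem~\ref{main}.

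\section{Examples}\label{s6}

\begin{example}
Consider the unicycle $f_1=(\cos x_3,\sin x_3,0)$, $f_2=(0,0,1)$, with any bounded smooth drift $f_0$ and any horizon. Since $Df_1f_2=(-\sin x_3,\cos x_3,0)$, we have $d_1=2$ and $d_2=1$. For every $\alpha\in(0,1)$,
\[
\lim_{\eps\to0}\frac{2\pi^2\,n(\eps)}{\log^2(1/\eps)}=
\begin{cases}\dfrac5{2\alpha},&M=0,\\[2mm] \dfrac2{2-\alpha}+\dfrac1{3-\alpha},&M\ne0.\end{cases}
\]
For $M=0$, this system with two controls and three coordinates costs as much as two and a half fractional integrators.
\end{example}

\begin{example}
Let $M=0$, $f_0=0$, $m=1$, $f_1=(1,x_1,\dots,x_1^{d-1})$ and $(d-1)\alpha\le1$. The only nonzero elementary differential of order $w\le d$ is $\partial_{x_1}^{w-1}f_1$. So $d_w=1$ for $1\le w\le d$, and
\[
n(\eps)\sim\Bigl(1+\frac12+\dots+\frac1d\Bigr)\frac{\log^2(1/\eps)}{2\pi^2\alpha}.
\]
Approximating the fractional operator uses more states by a factor of order $d/\log d$. The classical system $\dot x=uf_1(x)$ has no nonzero Lie brackets and is reproduced exactly by one state. Thus the weights cannot be read from the Lie algebra of the control fields.
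\end{example}

\begin{remark}
We do not claim \eqref{law} when the ranks vary, when the flag does not fill the space, or when (H3) fails. The result is asymptotic, and we have not tested the models of Section~\ref{s5} at moderate accuracy. The lower bound concerns models that serve for all costs; a model designed for one given cost may be smaller.
\end{remark}

\end{document}
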